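# Optimal Particle Approximation Errors for Mean-Field Neural Networks over All Finite-Particle Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean-field neural network at temperature $\lambda$ is usually approximated by the Gibbs distribution of $N$ neurons whose energy is the training risk. For an $L$-smooth convex loss and neurons of size $R$, Nitanda (2024) bounded the objective error by $LR^2/(2N)$ and the KL error of one particle by $LR^2/(2\lambda N)$. We ask whether a different energy can do better, allowing any lower-bounded function of the parameters, the neuron outputs and their derivatives. Under the assumptions of that paper, no such energy improves either bound by more than a universal factor, even for the squared loss. We then determine what extra smoothness gains. For bounded neurons and losses with $r\ge3$ bounded derivatives, the optimal errors have exact orders $LR^2(N\log N)^{-r/2}$ and $(LR^2/\lambda)^2(N\log N)^{-(r-1)}$, once $N$ exceeds a polynomial in $LR^2/\lambda$. The constants depend only on $r$.

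## 1 Introduction

We study how well $N$ interacting particles can approximate the minimizer $\mu_*$ of

$$\mathcal L(\mu)=F_0(\mu)+\lambda'\,\mathbb E_\mu\|X\|_2^2+\lambda\,\mathrm{Ent}(\mu),\qquad F_0(\mu)=\frac1n\sum_{j=1}^n\ell\big(\mathbb E_\mu[h(X,z_j)],y_j\big).\tag{1}$$

Here $h(x,\cdot)$ is a neuron with parameter $x\in\mathbb R^d$, and $\mathrm{Ent}$ is the negative entropy. The finite-particle mean-field Langevin dynamics evaluates $F_0$ at the empirical measure $\mu_{\mathbf x}$ of $N$ neurons. Its stationary law is the Gibbs distribution of $F_0(\mu_{\mathbf x})$ plus weight decay. We call $F_0(\mu_{\mathbf x})$ the *plain energy*.

Chen et al. (2022), Suzuki et al. (2023) and Kook et al. (2024) bounded the error of this approximation by $O(1/N)$, with a factor involving a log-Sobolev inequality (LSI) constant. Nitanda (2024) removed that factor through a Bregman divergence identity. Chewi et al. (2024) and Nitanda et al. (2025) developed the consequences for the dynamics.

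For more regular interactions, the KL error of one particle can be $O(1/N^2)$ (Lacker, 2022; Ren and Wang, 2024; Arnese and Lacker, 2026). Gaussian examples show that the plain energy stops at this rate (Kook et al., 2024, Example 10). Arnese and Lacker (2026, Example 2.10) show that a standard particle system with a merely Lipschitz drift can miss it.

These examples leave open the possibility of training the finite network with a different energy. One could delete the self-interaction, smooth the loss, or add a penalty. Indeed, the recent work [BC] removes the leading-order bias at a single particle number. We know of no earlier lower bound covering all such corrections, nor of a correction with a provably optimal rate.

### 1.1 Contributions

Put $\beta=LR^2/\lambda\ge1$. We determine the best worst-case error attainable by any $N$-particle energy for neurons bounded by $R$.

| Bounded derivatives of the loss | Objective error | KL error of one particle | Range |
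|---|---|---|---|
| $r=2$ | $\Theta(LR^2/N)$ | $\Theta(\beta/N)$ | $N\ge1$ |
| $r\ge3$ | $\Theta_r\big(LR^2(N\log N)^{-r/2}\big)$ | $\Theta_r\big(\beta^2(N\log N)^{-(r-1)}\big)$ | $N\ge(3\beta)^{C_r}$ |

- The bounds of Nitanda (2024) are optimal among all energies, jointly in $N$ and $\lambda$ (Theorem 1).
- Under that paper's second-moment assumption, this holds already for the squared loss. At low temperature, even the constant $1/2$ is optimal (Theorem 2).
- For smoother losses, we prove the lower bounds in the second row and construct an energy attaining them (Theorem 3).

The lower bounds come from analyticity. A finite-particle partition function is a polynomial with nonnegative coefficients in the law of the neuron outputs. It therefore has a controlled holomorphic extension, and it cannot closely follow the singularities of the mean-field free energy. A similar obstruction appears in the simulation of coins (Nacu and Peres, 2005; Holtz et al., 2011).

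For the upper bound, we view the Bregman identity of Nitanda (2024) as a linear equation for the correction and solve it approximately. The iteration is modeled on the iterated bootstrap (Hall and Martin, 1988; Koltchinskii and Zhilova, 2021), and it uses derivatives in the measure as in Chassagneux et al. (2022). The idea of gaining a logarithm by deconvolving a trigonometric approximation comes from Lepski et al. (1999). Here the correction must also keep the Gibbs weight positive, and the fluctuations to be deconvolved are those of an interacting system.

### 1.2 Notations

We write $a_+=\max(a,0)$, $\operatorname{osc}=\sup-\inf$ and $\sigma=N^{-1/2}$. For a signed measure $\nu$, $\|\nu\|$ is the total mass of $|\nu|$. Pinsker's inequality then reads $\|\pi-\pi'\|^2\le2\,\mathrm{KL}(\pi\|\pi')$. The KL divergence between Bernoulli laws is $\mathrm{kl}(p\|p')$. Constants $c,C>0$ may change between lines. They are universal, except in Theorem 3 and its proof, where they may depend on $r$.

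## 2 Preliminaries

### 2.1 Problem setting

The input space is $\{z_1,\dots,z_n\}$, and $\mathbf h(x)=(h(x,z_j))_{j\le n}$ is the output vector of a neuron. Neurons are smooth, bounded, and have bounded derivatives of each order. Losses are convex and $L$-smooth in the first argument. Assumption 1 of Nitanda (2024) then holds. The dimension $d\ge1$ and the weight decay $\lambda'>0$ are arbitrary.

We use two classes of neurons:

$$\mathcal H_\infty=\{h:|h|\le R\}\ \subset\ \mathcal H_2=\{h:\max_j\mathbb E_{\mu_*}[h(X,z_j)^2]\le R^2\}.$$

The larger one is the class in Assumption 3 of Nitanda (2024).

**Definition 1.** For an integer $r\ge2$, a loss is *$r$-regular* if, on $[-R,R]$, the function $\ell(\cdot,y)$ has a Lipschitz derivative of order $r-1$, and $|\partial_a^k\ell(a,y)|\le LR^{2-k}$ almost everywhere for $2\le k\le r$.

Every $L$-smooth convex loss is 2-regular. The squared loss is $r$-regular for every $r$.

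### 2.2 Finite-particle energies

**Definition 2.** An *$N$-particle energy* $E$ is a real measurable function of the parameters $x^1,\dots,x^N$, the outputs $\mathbf h(x^i)$, and the derivatives of all orders of $\mathbf h$ at the points $x^i$. It must be bounded below on every set of arguments on which the outputs are bounded. It may depend arbitrarily on $N,n,d,\lambda,\lambda',R$, the loss and the labels.

Thus an energy learns about the neuron by evaluating and differentiating it at the current parameters. Some restriction of this kind is necessary: with $\mu_*$ given in advance, linearizing $F_0$ at $\mu_*$ would be exact.

The Gibbs distribution and the objective value of $E$ are

$$\mu_E^{(N)}(d\mathbf x)=\frac1{\mathcal Z_E}\exp\Big(-\frac N\lambda E-\frac{\lambda'}\lambda\|\mathbf x\|_2^2\Big)d\mathbf x,\qquad \mathcal L_E^{(N)}=-\lambda\log\mathcal Z_E.$$

By the Gibbs variational principle, $\mathcal L_E^{(N)}$ is the minimum of $\mathbb E[NE+\lambda'\|\mathbf X\|_2^2]+\lambda\,\mathrm{Ent}$ over laws of $\mathbf X$. Let $\bar\mu_E$ be the law of a uniformly chosen particle under $\mu_E^{(N)}$. We study the errors

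$$\Delta(E,h)=\frac1N\mathcal L_E^{(N)}-\mathcal L(\mu_*),\qquad \mathcal K(E,h)=\mathrm{KL}(\bar\mu_E\|\mu_*).$$

For the plain energy and $h\in\mathcal H_2$, Nitanda (2024, Theorem 1 and the proof of Corollary 1) gives

$$0\le\Delta\le\frac{LR^2}{2N},\qquad \mathcal K\le\frac{\beta}{2N}.\tag{2}$$

Adding a constant to $E$ shifts $\Delta$, so we state lower bounds for $\operatorname{osc}_h\Delta$. Note that $\sup_h|\Delta|\ge\frac12\operatorname{osc}_h\Delta$.

## 3 Main results

All labels are zero in the lower bounds.

### 3.1 No energy improves the LSI-constant-free error

**Theorem 1.** Let $\beta\ge1$, $n=\lfloor\beta\rfloor$, and let $\ell(a,y)=\frac L2(a-y)_+^2$ be the squared hinge. For every $N\ge1$ and every $N$-particle energy,

$$\operatorname*{osc}_{h\in\mathcal H_\infty}\Delta(E,h)\ge c\,\frac{LR^2}N,\qquad \sup_{h\in\mathcal H_\infty}\mathcal K(E,h)\ge c\,\frac\beta N.$$

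Both bounds match (2). They also apply to the other equilibrium quantities in Nitanda (2024), because

$$\mathrm{KL}(\mu_E^{(N)}\|\mu_*^{\otimes N})\ge N\mathcal K,\qquad \mathcal L(\bar\mu_E)-\mathcal L(\mu_*)\ge\lambda\mathcal K.$$

The next theorem shows that an obstruction remains when the loss is analytic.

**Theorem 2.** Let $\ell(a,y)=\frac L2(a-y)^2$. The following hold for every $N\ge1$ and every $N$-particle energy.

1. If $\beta\ge4$ and $n=\lfloor\beta/4\rfloor$, then $\operatorname{osc}_{\mathcal H_2}\Delta\ge cLR^2/N$ and $\sup_{\mathcal H_2}\mathcal K\ge c\beta/N$.
2. If $\beta\ge C$ and $n=1$, then $\sup_{\mathcal H_\infty}\mathcal K\ge c\beta^{-1}e^{-CN/\beta}$.
3. If $n\ge N$ is a power of two, then $\operatorname{osc}_{\mathcal H_\infty}\Delta\ge\frac{LR^2}{2N}-\frac{LR^2}{2n}-\lambda$.

By part 2, no finite-particle energy is exact, even for one data point and bounded neurons. By part 3, the interval for $\Delta$ in (2) has asymptotically minimal length when $n/N$ and $\beta/N$ are large.

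### 3.2 Optimal errors for smoother losses

**Theorem 3.** For every integer $r\ge3$ there is $C_r$ such that the following hold whenever $\beta\ge1$ and $N\ge(3\beta)^{C_r}$.

1. Let $n=1$ and $\ell(a,0)=\frac{LR^2}{r!}(a/R)_+^r$ on $[-R,R]$, which is $r$-regular. Every $N$-particle energy satisfies
$$\operatorname*{osc}_{\mathcal H_\infty}\Delta\ge\frac{c\,LR^2}{(N\log N)^{r/2}},\qquad \sup_{\mathcal H_\infty}\mathcal K\ge\frac{c\,\beta^2}{(N\log N)^{r-1}}.$$
2. For every $n$, all labels and every $r$-regular loss, there is an energy, which is a smooth symmetric function of the outputs alone, such that
$$\sup_{\mathcal H_\infty}|\Delta|\le\frac{C\,LR^2}{(N\log N)^{r/2}},\qquad \sup_{\mathcal H_\infty}\mathcal K\le\frac{C\,\beta^2}{(N\log N)^{r-1}}.$$

As in (2), the bounds contain no LSI constant and do not depend on $d$ or $n$. The logarithmic gain occurs for every $r\ge3$, whereas Theorem 1 excludes it for $r=2$.

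### 3.3 Application: particle complexity of sampling

For a class of losses, let $N_\epsilon$ be the least $N$ such that every loss in the class and every data set admit an $N$-particle energy with $\sup_{\mathcal H_\infty}\sqrt{\mathcal K}\le\epsilon$.

**Corollary 1.** Let $\beta\ge1\ge\epsilon$.

1. For $L$-smooth convex losses, $N_\epsilon=\Theta(\beta/\epsilon^2)$.
2. For $r$-regular losses with $r\ge3$ and $\epsilon\le(3\beta)^{-C_r'}$, where $C_r'$ is large enough, $N_\epsilon=\Theta_r\big((\beta/\epsilon)^{2/(r-1)}/\log(1/\epsilon)\big)$.
3. For the squared loss, $N_\epsilon\ge c\beta\log(1/\epsilon)$ if $\beta\ge C$ and $\epsilon\le c/\beta$.

*Proof.* Solve (2) and Theorems 1–3 for $N$. In part 2 we must also exclude $N<N_0=(3\beta)^{C_r}$. Independent copies of a particle system form a larger system with the same $\mathcal K$. A successful $N<N_0$ would thus give a successful particle number in $[N_0,2N_0]$. Theorem 3 rules this out for large $C_r'$. ∎

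## 4 Proof outline and key results

Let $\gamma=\mathcal N(0,\frac\lambda{2\lambda'}I_d)$, and let $\rho$ be the law of $\mathbf h(X)$ for $X\sim\gamma$. For a law $\pi$ on $\mathbb R^n$ with mean $m(\pi)$, set

$$V(\pi)=\frac1{n\lambda}\sum_j\ell(m_j(\pi),y_j),\qquad \Phi(\rho)=-\min_\pi\{V(\pi)+\mathrm{KL}(\pi\|\rho)\}.$$

By convexity, the minimizer $\pi_\rho$ is the unique solution of

$$\pi(ds)\propto e^{-\theta(\pi)\cdot s}\rho(ds),\qquad \theta_j(\pi)=\frac{\partial_a\ell(m_j(\pi),y_j)}{n\lambda},\tag{3}$$

and $\mu_*\propto e^{-\theta(\pi_\rho)\cdot\mathbf h}\gamma$. Given a positive weight $w$ on $N$-tuples of outputs, define

$$Z(\rho)=\int w\,d\rho^{\otimes N},\qquad g(\rho)=\log Z(\rho)-N\Phi(\rho).$$

Let $\bar\pi_\rho$ be the average marginal of $w\rho^{\otimes N}/Z(\rho)$. If $E$ depends only on the outputs and $w=e^{-NE/\lambda}$, then

$$\Delta=-\frac\lambda Ng(\rho),\qquad \mathcal K=\mathrm{KL}(\bar\pi_\rho\|\pi_\rho).\tag{4}$$

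Our first proposition reduces general energies to this case.

**Proposition 1.** Fix an energy $E$ and a finite set $\mathcal X\subset\mathbb R^n$. There is a weight $w:\mathcal X^N\to(0,\infty)$ with the following property. For every law $\rho$ on $\mathcal X$, there are neurons $h_k$ with outputs in the convex hull of $\mathcal X$ such that

$$\Delta(E,h_k)\to-\frac\lambda Ng(\rho),\qquad \liminf_k\mathcal K(E,h_k)\ge\mathrm{KL}(\bar\pi_\rho\|\pi_\rho).$$

The output laws of the corresponding minimizers $\mu_*$ converge to $\pi_\rho$.

We apply this with $\mathcal X=\{a_0,a_1\}^n$. Let $\rho_u$ be the product law whose $j$-th coordinate equals $a_1$ with probability $e^{u_j}/(1+e^{u_j})$. Then $V(\pi)=\sum_jv(p_j)$, where $p_j=\pi(s_j=a_1)$ and $v$ is convex. Put

$$\phi(u)=\max_{0\le p\le1}\{up-p\log p-(1-p)\log(1-p)-v(p)\}.$$

The maximizer is $\phi'(u)$. A *scalar residual* is a function

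$$g(u)=\log P(e^u)-N\phi(u),$$

where $P\ne0$ is a polynomial of degree at most $N$ with nonnegative coefficients. The next proposition shows that scalar errors add up, although the weight may couple all $n$ coordinates.

**Proposition 2.** Let $U$ be a compact interval on which $\phi'\le p_{\max}$. Suppose every scalar residual has $\operatorname{osc}_Ug\ge\delta$. Then, for every positive weight on $\mathcal X^N$,

$$\operatorname*{osc}_{u\in U^n}g(\rho_u)\ge n\delta,\qquad \max_{u\in U^n}\mathrm{KL}(\bar\pi_{\rho_u}\|\pi_{\rho_u})\ge\frac{n\,e_0^2}{2(p_{\max}+e_0)},\quad e_0=\frac\delta{N|U|}.$$

To bound scalar residuals, define

$$\psi(u)=\log(1+e^u)-\phi(u)=\min_p\Big\{\mathrm{kl}\Big(p\,\Big\|\,\frac{e^u}{1+e^u}\Big)+v(p)\Big\},\qquad f(u)=\frac{P(e^u)}{(1+e^u)^N}.$$

On the real line, $f=e^{g-N\psi}$. We have $|P(e^{u+iu'})|\le P(e^u)$ and $|1+e^{u+iu'}|\ge(1+e^u)\cos(u'/2)$. Therefore

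$$|f(u+iu')|\le f(u)\cos(u'/2)^{-N}\qquad(|u'|<\pi).\tag{5}$$

*Proof of Theorem 1.* Take $a_0=-R$, $a_1=R$ and $U=[-\sigma,\sigma]$. Then $v(p)=\frac b2(2p-1)_+^2$ with $b=\beta/n\in[1,2]$. For $u\le0$ we have $\psi(u)=0$. For $0\le u\le1$, Pinsker's inequality gives

$$\psi(u)\ge\min_a\tfrac12\{(a-\tanh(u/2))^2+a_+^2\}=\tfrac14\tanh^2(u/2)\ge u^2/64.$$

We claim that $\operatorname{osc}_Ug\ge\delta_0$ for a universal $\delta_0\in(0,1]$. Otherwise, take a sequence of triples $(N,b,P)$ with $\operatorname{osc}_Ug\to0$, and rescale $P$ so that $g(0)=0$.

Since $\cos(\sigma/2)^N\ge7/8$, (5) shows that the functions $t\mapsto f(\sigma t)$ are uniformly bounded on the complex unit disc. They tend to 1 on $(-1,0]$. By Vitali's theorem they also tend to 1 at $t=1/2$. This contradicts $f(\sigma/2)\le e^{o(1)-1/256}$.

Now apply Proposition 2 with $p_{\max}=1$ and $e_0=\delta_0/(2\sqrt N)$, followed by Proposition 1. Since $n\ge\beta/2$, the theorem follows. ∎

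For the upper bound, divide the outputs by $R$ and put $\ell_j(a)=\ell(Ra,y_j)/(LR^2)$. Then $V(\pi)=\frac\beta n\sum_j\ell_j(m_j(\pi))$ on the set $\mathcal P$ of laws on $[-1,1]^n$. Let $\hat\pi$ denote the empirical measure of $N$ outputs, and let $\mathbb E_\pi$ denote expectation when they are independent with law $\pi$.

**Proposition 3.** Under the hypotheses of Theorem 3(2), there are a number $\Omega\ge c\sqrt{N\log N}$, smooth functions $\tilde\ell_j$, and a weakly continuous function $a:\mathcal P\to(0,\infty)$ with the following properties. First,

$$\sup_{[-1,1]}|(\tilde\ell_j-\ell_j)^{(k)}|\le C\Omega^{k-r}\qquad(k=0,1,2).\tag{6}$$

Second, let $\tilde V$ and $\tilde\theta$ be defined with $\tilde\ell_j$ in place of $\ell_j$, and let

$$B(\pi',\pi)=\tilde V(\pi')-\tilde V(\pi)-\tilde\theta(\pi)\cdot(m(\pi')-m(\pi))$$

be the Bregman divergence. Then

$$\sup_{\pi\in\mathcal P}\big|\mathbb E_\pi[e^{-NB(\hat\pi,\pi)}a(\hat\pi)]-1\big|\le N^{-2r}.\tag{7}$$

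Finally, $a(\hat\pi)$ is a smooth function of the $N$ outputs.

The energy in Theorem 3(2) is

$$E=\lambda\tilde V(\hat\pi)-\frac\lambda N\log a(\hat\pi).\tag{8}$$

The remaining proofs are in Appendix A.

## Conclusion and Discussion

Under the assumptions of Nitanda (2024), the plain training risk is an optimal finite-particle energy up to a universal constant. Bounded neurons alone, or an analytic loss alone, do not change this. Boundedness and extra smoothness together allow better energies, and Theorem 3 gives their exact rates.

Our lower bounds concern Gibbs distributions of a fixed number of particles. They do not cover algorithms that store past iterates or combine several particle numbers (Szpruch and Tse, 2021). Like (2), they place no uniform bound on the derivatives of the neuron. We also make no claim that (8) can be evaluated efficiently.

Two gaps remain. For $r\ge3$, we have not determined the rate when $N<(3\beta)^{C_r}$. For the squared loss with bounded neurons, the optimal KL error decays faster than every power of $N$ and at most exponentially, and its exact order is open.

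# Appendix

## A Omitted Proofs

### A.1 Reduction to scalar residuals

*Proof of Proposition 1.* For outputs in the convex hull of $\mathcal X$, the function $e^{-NE/\lambda}$ is positive and bounded. Define $w(\mathbf s)$ by setting the outputs to $\mathbf s\in\mathcal X^N$, setting all their derivatives to zero, and integrating $e^{-NE/\lambda}$ over $\mathbf x\sim\gamma^{\otimes N}$.

Fix $\rho$ and $\eta\in(0,1)$. Choose separated open intervals $I_s\subset(0,1)$ of lengths $(1-\eta)\rho(s)$. Choose a smooth 1-periodic map $\varphi$ into the convex hull of $\mathcal X$ that equals $s$ on $I_s$. Set $\mathbf h(x)=\varphi(Tx_1)$.

By periodic averaging, for every integrable $G$ on $\mathbb R^{dN}$,

$$\int G(\mathbf x)\prod_i\mathbf 1\{Tx_1^i\in I_{s^i}+\mathbb Z\}\,d\mathbf x\ \longrightarrow\ \prod_i|I_{s^i}|\int G\qquad(T\to\infty).$$

This is immediate for indicators of boxes and extends by density. On these events all derivatives of $\mathbf h$ at the particles vanish. The remaining event has limiting $\gamma^{\otimes N}$-probability at most $N\eta$.

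Letting $T\to\infty$ and then $\eta\to0$, we obtain neurons $h_k$ for which the output image of $e^{-NE/\lambda}\gamma^{\otimes N}$ converges to $w\rho^{\otimes N}$ in total variation. Their output laws $\rho_k$ likewise converge to $\rho$.

The vectors $\theta(\pi_{\rho_k})$ are bounded, and every subsequential limit gives a solution of (3) for $\rho$. Uniqueness yields $\pi_{\rho_k}\to\pi_\rho$. The formula

$$\Phi(\rho)=\log\int e^{-\theta(\pi_\rho)\cdot s}\rho(ds)+\theta(\pi_\rho)\cdot m(\pi_\rho)-V(\pi_\rho)$$

then gives $\Phi(\rho_k)\to\Phi(\rho)$, which proves the claim about $\Delta$. The claim about $\mathcal K$ follows from data processing and lower semicontinuity of KL. ∎

*Remark.* Suppose that $E$ is a continuous function of the outputs alone and $d\ge n$. Then weak convergence suffices in this proof. The hard neurons in Theorems 1 and 3 can then be taken to be $h(x,z_j)=R\tanh(T(x_j-b_j))$.

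*Proof of Proposition 2.* By (3), $\pi_{\rho_u}$ is a product law with $p_j=\phi'(u_j)$. Put $z_k(u)=e^{ku-N\phi(u)}$. Grouping configurations by their counts in each coordinate gives

$$e^{g(\rho_u)}=\sum_{k\in\{0,\dots,N\}^n}c_k\prod_jz_{k_j}(u_j),\qquad c_k>0.\tag{9}$$

By hypothesis, every convex combination $z$ of $z_0,\dots,z_N$ satisfies $\max_{u,u'\in U}[z(u)-e^\delta z(u')]\ge0$. The minimax theorem therefore gives probability measures $\alpha,\alpha'$ on $U$ such that

$$\int z_k\,d\alpha\ge e^\delta\int z_k\,d\alpha'\qquad(0\le k\le N).$$

Multiplying these inequalities and using (9), we get $\int e^g\,d\alpha^{\otimes n}\ge e^{n\delta}\int e^g\,d\alpha'^{\otimes n}$. This proves the first claim.

Let $\bar p_j=\bar\pi_{\rho_u}(s_j=a_1)$. Differentiating (9) gives

$$\partial_{u_j}g=N(\bar p_j-p_j).\tag{10}$$

With the other coordinates fixed, $g$ is a scalar residual in $u_j$. Hence the average of $|\bar p_j-p_j|$ over $U^n$ is at least $e_0$. Since $\pi_{\rho_u}$ is a product and $\partial_p^2\,\mathrm{kl}(p\|p')\ge1/p$,

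$$\mathrm{KL}(\bar\pi_{\rho_u}\|\pi_{\rho_u})\ge\sum_j\mathrm{kl}(\bar p_j\|p_j)\ge\sum_j\frac{(\bar p_j-p_j)^2}{2(p_{\max}+|\bar p_j-p_j|)}.$$

The function $t^2/(p_{\max}+t)$ is convex and increasing for $t\ge0$. Jensen's inequality finishes the proof. ∎

### A.2 Lower bounds for the squared loss

**Lemma 1.** Let $v(p)=bp^2/2$ with $b\ge b_0$, a large universal constant. Let $U=\{u:1\le b\phi'(u)\le3\}$ and $\kappa=N/b$. Then $|U|\le4$, and every scalar residual satisfies $\operatorname{osc}_Ug\ge c\kappa e^{-C\kappa}$.

*Proof.* In terms of $t=b\phi'(u)$, the optimality condition gives

$$be^u=\zeta(t):=\frac{te^t}{1-t/b},\qquad b\phi(u)=\vartheta(t):=\frac{t^2}2-b\log(1-t/b).$$

Thus $|U|=2+\log3+\log\frac{b-1}{b-3}\le4$.

As $b\to\infty$, we have $\zeta\to te^t$ and $\vartheta\to t+t^2/2$ locally uniformly. The function $te^t$ takes the same value at $t_1=-\log2$ and at $-2\log2$, and its derivative at the second point is nonzero. The value of $t+t^2/2$ at the second point exceeds its value at $t_1$ by $0.027\ldots$. For $b\ge b_0$ there is therefore $t_2\in[-2,-1]$ with

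$$\zeta(t_2)=\zeta(t_1),\qquad \vartheta(t_2)-\vartheta(t_1)\ge\tfrac1{50},\qquad \vartheta(t_1)\ge-1.$$

First suppose $\kappa\ge1$. We may assume $\delta=\operatorname{osc}_Ug\le1$, and we rescale $P$ so that $|g|\le\delta$ on $U$. Consider

$$G(t)=P(\zeta(t)/b)-e^{\kappa\vartheta(t)}.$$

The functions $P,\zeta,\vartheta$ have nonnegative Taylor coefficients. On $|t|\le3$, each of the two terms of $G$ is thus bounded in modulus by its value at 3. Hence $|G|\le4e^{C\kappa}$ on this disc, and $|G|\le2\delta e^{C\kappa}$ on $[1,3]$. Lemma 4 gives $|G|\le4e^{C\kappa}\delta^{\omega_0}$ on $[-2,0]$.

On the other hand, the polynomial terms cancel in

$$G(t_1)-G(t_2)=e^{\kappa\vartheta(t_2)}-e^{\kappa\vartheta(t_1)}\ge e^{-\kappa}/50.$$

So $\delta\ge e^{-C\kappa}$, which implies the claim after increasing $C$.

If $\kappa<1$, put $k=\lceil1/\kappa\rceil$. Then $kg$ is a scalar residual for $kN$ particles, and $1\le k\kappa\le2$. The first case gives $\operatorname{osc}_Ug\ge c/k\ge c\kappa/2$. ∎

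*Proof of Theorem 2.* Take $a_0=0$ and $a_1=(nb\lambda/L)^{1/2}$, so that $v(p)=bp^2/2$. Lemma 1 and Propositions 1–2, with $p_{\max}=3/b$, give neurons with outputs in $[0,a_1]^n$ over which

$$\operatorname{osc}\Delta\ge\frac{c\lambda n}be^{-CN/b},\qquad \sup\mathcal K\ge\frac{cn}be^{-CN/b}.$$

For part 1, take $b=\max(N,b_0)$. The second moments under $\mu_*$ converge to $a_1^2p_j\le3n\lambda/L\le3R^2/4$, so the neurons eventually belong to $\mathcal H_2$. For part 2, take $b=\beta$, so that $a_1=R$.

For part 3, let $\mathcal X$ consist of the rows of an $n\times n$ Hadamard matrix, multiplied by $R$. Then $V(\pi)=\frac\beta2\sum_s\pi(s)^2$. If $\rho_S$ is uniform on $S\subset\mathcal X$, it follows that $\Phi(\rho_S)=-\beta/(2|S|)$.

A uniformly random $N$-element set $S$ contains all entries of a given $N$-tuple with probability at least $\binom nN^{-1}\ge N!/n^N$. Since $N!\ge(N/e)^N$,

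$$\mathbb E_S[\rho_S^{\otimes N}]\ge e^{-N}\rho_{\mathcal X}^{\otimes N}.$$

Some $S$ therefore satisfies $Z(\rho_S)\ge e^{-N}Z(\rho_{\mathcal X})$, and then

$$g(\rho_S)-g(\rho_{\mathcal X})\ge\frac\beta2-\frac{\beta N}{2n}-N.$$

Apply Proposition 1. ∎

### A.3 Lower bound for smoother losses

*Proof of Theorem 3(1).* Take $a_0=-R$ and $a_1=R$. We may assume that $N$ is large in terms of $r$ and that $\beta\le N^{1/8}$. The optimal normalized mean $m=2\phi'(u)-1$ solves

$$m=\tanh\Big(\frac u2-\frac{\beta m_+^{r-1}}{(r-1)!}\Big).$$

For $u\le0$ we have $\psi(u)=0$. For $0<u\le1/\beta$, the equation gives $0<m\le u/2$ and $m=\frac u2(1+O(\beta u))$. Since $\psi'(u)=\frac12(\tanh(u/2)-m)$, we obtain

$$\psi'(u)=\frac{\beta u_+^{r-1}}{2^r(r-1)!}(1+O(\beta|u|)),\qquad \psi(u)=\frac{\beta u_+^r}{2^rr!}(1+O(\beta|u|)).\tag{11}$$

Set $\tau=\sqrt{(\log N)/N}$ and $\eta=N\beta\tau^r/(2^rr!)$. Both $\eta$ and $\beta\tau$ are at most $N^{-1/4}$. Given a scalar residual, normalize $g(0)=0$ and put $G(t)=g(\tau t)$. We claim that

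$$\sup_{[-3,3]}|G^{(k)}|\ge c\eta(\log N)^{k-r}\qquad(k=0,1).\tag{12}$$

Fix $k$. We may assume that the left side is at most $\eta$, so that $|G|\le3\eta$. By (5), $F(t)=f(\tau t)$ is bounded by $N^C$ on the complex disc $|t|\le3$. By Cauchy's estimates, its Taylor polynomial of degree $\lceil C\log N\rceil$ approximates $F$ and $F'$ on $[-1,1]$ within $N^{-r}\le\eta N^{-1/4}$.

On that interval, $f=e^{g-N\psi}$ and (11) give

$$F=1+G-\eta t_+^r+O(\eta N^{-1/4}).$$

When $k=1$, they also give

$$F'=G'-r\eta t_+^{r-1}+O(\eta N^{-1/4}).$$

Thus a polynomial of degree $O(\log N)$ approximates $t_+^{r-k}$ within $\eta^{-1}\sup|G^{(k)}|+O(N^{-1/4})$. Lemma 6 proves (12).

For $k=0$, (12) gives $\frac\lambda N\operatorname{osc}g\ge cLR^2(\tau/\log N)^r$. For $k=1$, (10) gives $|\bar p_1-p_1|\ge c\beta(\tau/\log N)^{r-1}$ at some $u$. Since $\tau/\log N=(N\log N)^{-1/2}$, Pinsker's inequality and Proposition 1 complete the proof. ∎

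### A.4 Errors of the corrected energy

*Proof of Theorem 3(2), given Proposition 3.* Use the energy (8). Put $\tilde{\mathcal G}(\pi)=\tilde V(\pi)+\mathrm{KL}(\pi\|\rho)$ and $\tilde\Phi(\rho)=-\min\tilde{\mathcal G}$.

Brouwer's theorem, applied to the mean, gives a solution of $\tilde\pi\propto e^{-\tilde\theta(\tilde\pi)\cdot s}\rho$. For any such solution,

$$\tilde{\mathcal G}(\pi)-\tilde{\mathcal G}(\tilde\pi)=\mathrm{KL}(\pi\|\tilde\pi)+B(\pi,\tilde\pi)\ge\tfrac12\mathrm{KL}(\pi\|\tilde\pi).\tag{13}$$

Here we used $B(\pi,\tilde\pi)\ge-C\beta\Omega^{-1}\|\pi-\tilde\pi\|^2$, which follows from (6), together with Pinsker's inequality and $N\ge(3\beta)^{C_r}$. In particular, $\tilde\pi$ is the minimizer.

Changing measure from $\rho^{\otimes N}$ to $\tilde\pi^{\otimes N}$, as in Nitanda (2024), gives

$$Z(\rho)e^{-N\tilde\Phi(\rho)}=\mathbb E_{\tilde\pi}[e^{-NB(\hat\pi,\tilde\pi)}a(\hat\pi)].$$

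By (7),

$$|\log Z(\rho)-N\tilde\Phi(\rho)|\le2N^{-2r}.\tag{14}$$

By homogeneity, this also holds for finite positive measures $\rho$. Moreover, (6) gives $|\tilde\Phi-\Phi|\le C\beta\Omega^{-r}$. The bound on $\Delta$ now follows from (4).

Write $\bar\pi=\bar\pi_\rho$ and $\pi=\pi_\rho$. The function $\varphi(s)=\log\frac{d\bar\pi}{d\rho}(s)+\tilde\theta(\bar\pi)\cdot s$ is bounded, because the weight is continuous and positive on a compact set. The law $\bar\pi$ solves the smoothed fixed-point equation for $e^\varphi\rho$. Hence

$$\tilde\Phi(e^\varphi\rho)=\int\varphi\,d\bar\pi-\tilde{\mathcal G}(\bar\pi).$$

Jensen's inequality gives $\log Z(e^\varphi\rho)-\log Z(\rho)\ge N\int\varphi\,d\bar\pi$. Applying (14) twice and then (13), we get

$$\mathrm{KL}(\bar\pi\|\tilde\pi)\le8N^{-2r-1}.$$

Next, monotonicity of $\ell_j'$ and (6) give

$$\mathrm{KL}(\tilde\pi\|\pi)+\mathrm{KL}(\pi\|\tilde\pi)=(\theta(\pi)-\tilde\theta(\tilde\pi))\cdot(m(\tilde\pi)-m(\pi))\le C\beta\Omega^{1-r}\|\tilde\pi-\pi\|.$$

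By Pinsker's inequality, $\mathrm{KL}(\tilde\pi\|\pi)\le C\beta^2\Omega^{2-2r}$. The oscillation of $\log(d\tilde\pi/d\pi)$ is at most $C\beta$. Therefore

$$\begin{aligned}\mathrm{KL}(\bar\pi\|\pi)&=\mathrm{KL}(\bar\pi\|\tilde\pi)+\mathrm{KL}(\tilde\pi\|\pi)+\int\log\frac{d\tilde\pi}{d\pi}\,d(\bar\pi-\tilde\pi)\\&\le8N^{-2r-1}+C\beta^2\Omega^{2-2r}+C\beta N^{-r}.\end{aligned}$$

This is the required bound. ∎

### A.5 Construction of the correction

This section proves Proposition 3. Fix a parameter $\Lambda\ge3\beta$ and set

$$\Omega=\sqrt{N\log\Lambda},\qquad \Gamma=N^{1/3},\qquad \varepsilon=N^{-1/6}=\sigma\Gamma=\Gamma^{-1/2},\qquad J=12r+1.$$

We write $X\lessapprox Y$ for $X\le\Lambda^CY$. We assume $N\ge\Lambda^{C_*}$, where $C_*$ is chosen large at the end. No other constant depends on $C_*$.

Each estimate below controls derivatives up to a fixed order using derivatives up to a larger fixed order. The construction has $J$ rounds, so all the orders involved, and hence all constants, are bounded in terms of $r$.

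**Step 1: smoothing the loss.** Subtract from $\ell_j$ its tangent at zero. Extend the result from $[-1,1]$ to a $2\pi$-periodic function with derivatives through order $r$ bounded by $C$, using Taylor polynomials at the endpoints and a cutoff. Apply Lemma 5 and add back the tangent. This gives $\tilde\ell_j$ satisfying (6).

Since $r\ge3$, Parseval's identity gives

$$\tilde\ell_j''(x)=\sum_{0<|k|\le\Omega}c_{jk}e^{ikx},\qquad \sum_kk^2|c_{jk}|^2\le C.$$

By Cauchy–Schwarz, $\sum_k|c_{jk}|\le C$ and $\sum_{|k|>\Gamma}|c_{jk}|\le C\varepsilon$. For a suitable constant $C_0$, the function

$$q_j(x)=C_0\varepsilon+\sum_{0<|k|\le\Gamma}c_{jk}e^{ikx}$$

is therefore nonnegative on $[-1,1]$. Its $k$-th derivative is bounded by $C\Gamma^k$.

Write $m=m(\pi)$ and $\xi=\sqrt N(m(\hat\pi)-m)$. Define

$$H=NB(\hat\pi,\pi),\qquad Q=\frac\beta{2n}\sum_jq_j(m_j)\xi_j^2,\qquad z(\pi)=\mathbb E_\pi e^{-Q},\qquad \langle F\rangle=\frac{\mathbb E_\pi[e^{-Q}F]}{z(\pi)}.$$

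Taylor's formula gives

$$\begin{aligned}H-Q=\frac\beta n\sum_j\xi_j^2\int_0^1(1-t)\Big[&q_j(m_j+t\sigma\xi_j)-q_j(m_j)-C_0\varepsilon\\&+\sum_{|k|>\Gamma}c_{jk}e^{ikm_j}e^{it\sigma k\xi_j}\Big]dt.\end{aligned}\tag{15}$$

**Step 2: derivative bounds.** All functions constructed below are weakly continuous. It thus suffices to prove estimates on the simplex of laws on a finite set $\mathcal X\subset[-1,1]^n$, uniformly in $\mathcal X$.

A *direction* is a signed measure $\nu$ on $\mathcal X$ of mass zero with $\|\nu\|\le2$. For a function $F(\pi,\hat\pi)$, put

$$D_\nu F=\frac d{dt}F(\pi+t\nu,\hat\pi+t\nu)\Big|_{t=0},\qquad \partial_\nu F=\sigma\frac d{dt}F(\pi,\hat\pi+t\nu)\Big|_{t=0}.$$

We write $D^k\partial^l$ for iterated derivatives in arbitrary deterministic directions. A *modified sample* is

$$\hat\pi'=\frac1N\Big(\sum_{i\le M}\tau_i+\sum_{i>M}\delta_{s^i}\Big),$$

where $0\le M\le C$, the $\tau_i$ are deterministic laws on $\mathcal X$, and the $s^i$ are independent with law $\pi$. We use two classes of complex-valued functions.

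- A function $b(\pi)$ is *slow of size $\alpha$* if $|D^kb|\lessapprox\alpha\Gamma^k$ for $k\ge0$.
- A function $F(\pi,\hat\pi)$ is an *amplitude of size $\alpha$* if, for $k,l\ge0$, every $\pi$ and every modified sample,
$$\|D^k\partial^lF(\pi,\hat\pi')\|_{L^p}\le(p\Lambda)^C\alpha\Gamma^k\qquad\text{for all }p\ge1.$$

By the Leibniz rule and Hölder's inequality, sizes multiply under products.

We have $D\xi_j=0$ and $|\partial\xi_j|\le2$, and Hoeffding's inequality gives $\|\xi_j\|_{L^p}\le C\sqrt p$. Hence $\xi_j$ and $Q$ are amplitudes of size 1. So is $e^{it\cdot\xi}$ when $\|t\|_1\lessapprox1$.

If $b$ is slow of size $\alpha$, then $b(\pi)$ and $b(\hat\pi)$ are amplitudes of size $\alpha$, and

$$b(\hat\pi)-b(\pi)\ \text{ is an amplitude of size }\varepsilon\alpha.\tag{16}$$

For $l\ge1$, this follows from $\sigma^l\Gamma^{k+l}\le\varepsilon\Gamma^k$. For $l=0$, put $G=D^kb$. The bounded differences inequality gives

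$$\|G(\hat\pi')-\mathbb EG(\hat\pi')\|_{L^p}\le C\sqrt p\,\sigma\sup|DG|.$$

Now replace each $\delta_{s^i}$, and then each $\tau_i$, by $\pi$. For the random atoms, the first-order Taylor terms have mean zero. Thus $|\mathbb EG(\hat\pi')-G(\pi)|\le C\sigma^2(\sup|D^2G|+\sup|DG|)$, which proves (16).

**Lemma 2.** If $F$ is an amplitude of size $\alpha$, then $\langle F\rangle$ is slow of size $\alpha$. Also, $\log z$ is slow of size 1.

*Proof.* We first show that every smooth $G(\pi,\hat\pi)$ satisfies

$$|D^k\mathbb E_\pi G|\le C\sup\mathbb E|D^{k'}\partial^lG(\pi,\hat\pi')|.\tag{17}$$

The supremum is over $k'\le k$, $l\le2k$, directions, and modified samples with $M\le k$.

Given $\hat\pi'$, let $\hat\pi_{s,t}$ be obtained by replacing its first random atom by $(1-t)\pi+t\delta_s$. Write $\partial_s=\partial_{\delta_s-\pi}$, so that $\frac d{dt}G(\pi,\hat\pi_{s,t})=\sigma\partial_sG$. Taylor expansion at $t=0$ gives

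$$\begin{aligned}&\sum_s\nu(s)\,\mathbb EG(\pi,\hat\pi_{s,1})-\sigma\,\mathbb E\partial_\nu G(\pi,\hat\pi')\\&\qquad=\sigma^2\int_0^1\sum_s\mathbb E\big[(1-t)\nu(s)\partial_s^2G-\pi(s)\partial_s\partial_\nu G\big](\pi,\hat\pi_{s,t})\,dt.\end{aligned}\tag{18}$$

The lower-order terms cancel because $\sum_s\nu(s)=0$ and $\sum_s\nu(s)(\delta_s-\pi)=\nu$.

Suppose that $\tau_i=(1-t_i)\pi+t_i\delta_{x_i}$. The derivative of $\pi\mapsto\mathbb EG(\pi,\hat\pi')$ in the direction $\nu$ has contributions from the first argument, the $\tau_i$, and the sampling law. Their sum is

$$\mathbb ED_\nu G-\sigma\Big(\sum_{i\le M}t_i\Big)\mathbb E\partial_\nu G+(N-M)\times\big[\text{left side of (18)}\big].$$

Since $(N-M)\sigma^2\le1$, this is a combination of terms of the same form, with bounded total weight and at most one more deterministic atom. Later differentiations can also act on the directions $\delta_s-\pi$ and the weights $\pi(s)$, replacing them by $-\nu$ and $\nu(s)$. These operations keep the total weight bounded. Induction proves (17).

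Let $Q'=Q(\pi,\hat\pi')\ge0$ and $z'=\mathbb Ee^{-Q'}$. Jensen's inequality gives $z,z'\in[e^{-C\beta},1]$. Couple the two samples through their common atoms. Since $\sqrt Q$ is a seminorm of $\xi$, we have $\sqrt Q\le\sqrt{Q'}+C\sigma\sqrt\beta$. For $N\ge\beta^2$ it follows that

$$Q\le(1+1/\beta)Q'+C,\qquad\text{and hence}\qquad z\ge c\,(z')^{1+1/\beta}\ge cz'.$$

For any random variable $\Psi$, Hölder's inequality and $\Lambda\ge\beta$ now give

$$\mathbb E[e^{-Q'}|\Psi|]\le(z')^{1-1/\Lambda}\|\Psi\|_{L^\Lambda}\le Cz\|\Psi\|_{L^\Lambda}.\tag{19}$$

Each derivative $D^{k'}\partial^l(e^{-Q}F)$ equals $e^{-Q}$ times a random variable whose $L^\Lambda$ norm is $\lessapprox\alpha\Gamma^{k'}$. By (17) and (19),

$$|D^k\mathbb E_\pi[e^{-Q}F]|\lessapprox z\alpha\Gamma^k,\qquad |D^kz|\lessapprox z\Gamma^k.$$

The quotient and chain rules, together with $|\log z|\le C\beta$, prove the lemma. ∎

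**Step 3: averaging preserves frequencies of order $\Omega$.** The next proof uses the Stein–Tikhomirov method.

**Lemma 3.** Let $t\in\mathbb R^n$ satisfy $\|t\|_1^2\le C\log\Lambda$, and put $\chi_t=\langle e^{it\cdot\xi}\rangle$. Then $|\chi_t|\ge\Lambda^{-C}$, and $1/\chi_t$ is slow of size 1.

*Proof.* Write $Q=\frac12\xi^\top S\xi$. The matrix $S$ is diagonal and nonnegative, with $\operatorname{tr}S\le C\beta$. Let $\Sigma$ be the covariance of $\pi$. Since $S\Sigma$ has nonnegative eigenvalues, we can set

$$\zeta=(I+S\Sigma)^{-1}t,\qquad \kappa=t^\top\Sigma\zeta=\zeta^\top\Sigma\zeta+(\Sigma\zeta)^\top S(\Sigma\zeta).$$

By Cauchy–Schwarz, $0\le\zeta^\top\Sigma\zeta\le\kappa\le t^\top\Sigma t\le\|t\|_1^2$. Consequently $\|\Sigma\zeta\|_\infty\le\|t\|_1$, and $\|\zeta\|_1\le(1+C\beta)\|t\|_1\lessapprox1$.

Apply (18), which is linear in $\nu$, with

$$M=0,\qquad \nu(s)=\pi(s)\,\zeta\cdot(s-m),\qquad G=e^{-Q+iu\,t\cdot\xi}\quad(0\le u\le1).$$

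Its first term equals $\sigma\mathbb E[(\zeta\cdot\xi)G]$. Bounding its right side by (19), we get

$$|\mathbb E[(\zeta\cdot\xi)G]-\mathbb E\partial_\nu G|\lessapprox\sigma z.$$

Since $\partial_\nu\xi=\Sigma\zeta$, we have $\partial_\nu G=(-\xi^\top S\Sigma\zeta+iu\kappa)G$. The last estimate therefore says that

$$\Big|\frac d{du}\chi_{ut}+u\kappa\chi_{ut}\Big|\lessapprox\sigma.$$

Integrating from $\chi_0=1$ gives $|\chi_t-e^{-\kappa/2}|\lessapprox\sigma$. As $\kappa\le C\log\Lambda$, the lower bound follows for large $C_*$. Lemma 2 shows that $\chi_t$ is slow, and the quotient rule applies. ∎

**Step 4: iteration.** A *wave of size $\alpha$* is a finite sum

$$W(\pi)=\sum_\iota\eta_\iota\,e^{i\omega_\iota\cdot m(\pi)}b_\iota(\pi),\qquad \sum_\iota|\eta_\iota|\le C,\qquad \|\omega_\iota\|_1\le C\Omega,$$

where the $b_\iota$ are slow of size $\alpha$, uniformly in $\iota$. We keep the representation as part of the data. Define

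$$Y=H-Q+\log z(\hat\pi)-\log z(\pi).$$

Then $Y$ is a sum of the same form, with amplitudes of size $\varepsilon$ in place of the $b_\iota$. For the logarithms, this follows from Lemma 2 and (16). In (15), the increment of $q_j$ equals $\sigma\xi_j\int_0^tq_j'(m_j+t'\sigma\xi_j)\,dt'$, which has size $\sigma\Gamma=\varepsilon$. The high-frequency coefficients have total mass $O(\varepsilon)$, and their frequencies satisfy $\sigma|k|\le\sqrt{\log\Lambda}$. In particular,

$$\|Y\|_{L^p}\le(p\Lambda)^C\varepsilon\qquad(p\ge1).\tag{20}$$

Let $p_J(Y)=\sum_{l<J}(-Y)^l/l!$, and define the linear operator

$$\mathcal TW(\pi)=\langle p_J(Y)W(\hat\pi)\rangle.$$

It maps real functions to real functions. Given a wave $W$ of size $\alpha$, form $W^\sharp$ by replacing each $b_\iota$ by $b_\iota^\sharp=b_\iota/\chi_{\sigma\omega_\iota}$. By Lemma 3, $W^\sharp$ has size $\alpha$. For each summand,

$$\mathcal T(e^{i\omega\cdot m}b^\sharp)-e^{i\omega\cdot m}b=e^{i\omega\cdot m}\Big\langle e^{i\sigma\omega\cdot\xi}\big[b^\sharp(\hat\pi)-b^\sharp(\pi)+(p_J(Y)-1)\,b^\sharp(\hat\pi)\big]\Big\rangle.$$

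Expand $p_J(Y)-1$. Its factors $e^{i\omega'\cdot m(\pi)}$ are deterministic and come out of the bracket. By (16) and Lemma 2, $W-\mathcal TW^\sharp$ is a wave of size $\varepsilon\alpha$. Its frequency bound exceeds that of $W$ by at most $J\Omega$.

Now set

$$W_0=1,\qquad W_{l+1}=W_l-\mathcal TW_l^\sharp,\qquad A=\operatorname{Re}\sum_{l<J}W_l^\sharp.$$

Then $W_l$ has size $\varepsilon^l$. Since $W_0^\sharp=1$ and $\mathcal TA=1-\operatorname{Re}W_J$,

$$|A-1|\lessapprox\varepsilon,\qquad |\mathcal TA-1|\lessapprox\varepsilon^J.\tag{21}$$

For large $C_*$, we have $1/2\le A\le2$. We define $a=A/z>0$. At an empirical measure, all the expectations in this construction are finite sums, and the denominators do not vanish. Hence $a(\hat\pi)$ is smooth in the outputs.

**Step 5: removing the truncation.** By the definition of $Y$,

$$\mathbb E_\pi[e^{-H}a(\hat\pi)]=\langle e^{-Y}A(\hat\pi)\rangle.$$

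This differs from $\mathcal TA$ by at most $2\langle|Y|^J\max(1,e^{-Y})\rangle$. By (19) and (20), the event $\{Y\ge-1\}$ contributes $\lessapprox\varepsilon^J$.

On $\{Y<-1\}$, we use $|Y|^J\le|Y|^{J+\Lambda}$ and

$$e^{-Q-Y}/z(\pi)=e^{-H}/z(\hat\pi)\le e^{C\beta}e^{-H}.$$

By (6), $H\ge-C\beta\Omega^{-1}\frac1n\sum_j\xi_j^2$. Jensen's inequality and the sub-Gaussian tails of the $\xi_j$ give $\mathbb E_\pi e^{-2H}\le C$. By Cauchy–Schwarz and (20), this event contributes at most

$$Ce^{C\Lambda}(\Lambda^C\varepsilon)^{J+\Lambda}\lessapprox\varepsilon^J,$$

because $\Lambda^C\varepsilon\le e^{-C}$ for large $C_*$.

Together with (21), this bounds the left side of (7) by $\Lambda^C\varepsilon^J=\Lambda^C\varepsilon N^{-2r}\le N^{-2r}$.

Finally, fix $C_*$ large enough for the finitely many requirements above, and take $\Lambda=N^{1/C_*}$. The condition $\Lambda\ge3\beta$ holds when $N\ge(3\beta)^{C_*}$, and $\Omega=\sqrt{N\log N/C_*}$. This proves Proposition 3. ∎

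## B Auxiliary results

The first lemma is Nevanlinna's two-constants theorem for the disc of radius 3 slit along $[1,3]$.

**Lemma 4.** There is a universal $\omega_0>0$ with the following property. Suppose $G$ is holomorphic near $\{|t|\le3\}$, $|G|\le M$ on that disc, and $|G|\le\delta M$ on $[1,3]$, where $\delta\le1$. Then $|G|\le\delta^{\omega_0}M$ on $[-2,0]$.

The second is Jackson's theorem applied to de la Vallée Poussin means.

**Lemma 5.** For $\Omega\ge2$, there is an even Fourier multiplier, with values in $[0,1]$ and supported on $|k|\le\Omega$, with the following property. If $f$ is $2\pi$-periodic and $f^{(r-1)}$ is Lipschitz, its image $\tilde f$ satisfies

$$\|(\tilde f-f)^{(k)}\|_\infty\le C_r\Omega^{k-r}\|f^{(r)}\|_\infty\qquad(0\le k<r).$$

The last bound goes back to Bernstein. We include a proof.

**Lemma 6.** For integers $m,k\ge1$, every polynomial $P$ of degree at most $k$ satisfies $\sup_{[-1,1]}|P(t)-t_+^m|\ge c_mk^{-m}$.

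*Proof.* Let $\eta=a/k$ with $0<a\le1/(4m+4)$. Let $S$ and $T$ be the forward differences of order $m+1$ and step $\eta$ of $t_+^m$ and $P$, respectively. Then

$$|S|\le C_m\eta^m,\qquad S(-(m+1)\eta)=0,\qquad S(-m\eta)=\eta^m.$$

Suppose the approximation error is at most $2^{-m-3}\eta^m$. Then $|T-S|\le\eta^m/4$ on $[-\frac12,\frac12]$. Bernstein's inequality for the derivative of a polynomial gives $|T'|\le C_mk\eta^m$ on $[-\frac14,\frac14]$. But $T$ changes by at least $\eta^m/2$ on a subinterval of length $\eta$. Hence $1/2\le C_ma$, which fails when $a$ is small in terms of $m$. ∎
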